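# The Optimal Regret of Private Black-Box Optimization for Every Metric and Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-parameters tuned on sensitive data can leak that data. The standard remedy, the exponential mechanism, pays for the number of candidates and ignores how similar they are. We determine how much validation gain privacy must cost, up to universal constants. When each record contributes a Lipschitz, possibly nonconcave, gain, we find the minimax regret for every metric space, every sample size $n\ge1/\epsilon$, and all $\epsilon\le1$ and $\delta\le10^{-5}\epsilon$. It is a chaining functional whose exponent moves from $1/2$ under pure privacy to $2/3$ under concentrated privacy. Covering numbers do not determine it. When each gain has bounded norm in a reproducing kernel Hilbert space and $n$ is large enough, we show that the regret under concentrated privacy is of the order of the expected maximum of the corresponding Gaussian process, divided by $n\epsilon$. In that setting, publishing every query and every value of a Bayesian optimization run costs only a constant factor more than publishing its final answer.

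## 1 Introduction

A hospital that tunes a model on patient records and announces the winning configuration has released a statistic of those records. Kusner, Gardner, Garnett and Weinberger (2015) introduced differentially private Bayesian optimization to make such announcements safe. Their main question was how close a private answer can be to the true optimum. They gave upper bounds under a kernel assumption and under a Lipschitz assumption, and they left open the release of the intermediate queries and values.

For unrelated candidates the answer is known. The exponential mechanism has regret of order $\log|\Lambda|/(n\epsilon)$ on a set $\Lambda$, and this is optimal (McSherry and Talwar, 2007; Steinke and Ullman, 2017). Bayesian optimization, however, is useful because candidates are related: a record affects nearby configurations in nearly the same way. To our knowledge, matching bounds that account for this were available only for particular domains, often up to logarithmic factors.

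We answer the question domain by domain. Our contributions are:

- Under a Lipschitz assumption, we characterize the optimal regret on every metric space, for pure, approximate and concentrated privacy (Theorem 3). This is our main result. The lower bound allows the mechanism to read the records, so it also settles private nonconvex Lipschitz empirical risk minimization.
- Under a kernel assumption and concentrated privacy, we prove that adding a Gaussian process sample path to the objective is optimal for every kernel, even among mechanisms that release only one point (Theorem 2).
- Under the Lipschitz assumption, we show that the cost of privacy and the cost of a limited evaluation budget add (Corollary 1).

The next section fixes the setting and collects the facts about privacy that we need.

## 2 Background

**Private optimization.** A validation set $\mathcal V$ has $n$ records. Record $i$ contributes a gain $g_i:\Lambda\to\mathbb R$, and the objective is
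$$f_{\mathcal V}=\frac1n\sum_{i=1}^n g_i .$$
The *regret* of a mechanism $\mathcal M$ with output in $\Lambda$ is
$$\sup_{\mathcal V}\Big[\sup_\lambda f_{\mathcal V}(\lambda)-\mathbb E f_{\mathcal V}(\mathcal M(\mathcal V))\Big].$$
A mechanism is *black-box* if it depends on $\mathcal V$ only through $f_{\mathcal V}$. Both of our algorithms are black-box. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

**Setting.** Records range over one of two classes.

**Assumption 1.** $\Lambda$ is finite, and each $g_i$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of a known kernel $k$.

If $k$ has rank $r$, write $k(\lambda,\lambda')=\langle\phi_\lambda,\phi_{\lambda'}\rangle$ with $\phi_\lambda\in\mathbb R^r$. A record is then a vector $x$ with $|x|\le1$, and its gain is $\langle x,\phi_\lambda\rangle$. We use the distance $|\phi_\lambda-\phi_{\lambda'}|$ on $\Lambda$.

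**Assumption 2.** $(\Lambda,d)$ is a known bounded metric space, and each $g_i$ is 1-Lipschitz.

Assumption 1 is a worst-case counterpart of the multi-task prior of Kusner et al. It requires neighboring objectives to be close in RKHS norm, where their prior makes them highly correlated. No probability over objectives enters our privacy guarantees.

### 2.1 Differential privacy

Two datasets are *neighbors* if they differ in one record. Let $P,P'$ be the output laws on neighbors, and let $\ell=\log(dP/dP')$.

**Definition 1** (Dwork et al., 2006)**.** A mechanism is *$(\epsilon,\delta)$-differentially private* (DP) if $P(A)\le e^\epsilon P'(A)+\delta$ for all neighbors and all events $A$.

**Definition 2** (Bun and Steinke, 2016)**.** A mechanism is *$\epsilon$-concentrated DP* (CDP) if $\mathbb E_Pe^{\theta\ell}\le e^{(\theta+\theta^2)\epsilon^2/2}$ for all neighbors and all $\theta>0$. This is usually called $\epsilon^2/2$-zCDP.

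We always assume $0<\epsilon\le1$, $0\le\delta\le10^{-5}\epsilon$ and $n\epsilon\ge1$. We write
$$m=n\epsilon,\qquad b=\lfloor1/\epsilon\rfloor,\qquad\text{so that } b/n\ge1/(2m).$$

We use the following standard facts. If $\mathcal M$ is $(\epsilon,\delta)$-DP, the datasets differ in $s$ records, and $0\le\psi\le H$, then
$$\mathbb E\psi(\mathcal M(\mathcal V))\le e^{s\epsilon}\big(\mathbb E\psi(\mathcal M(\mathcal V'))+H\delta/\epsilon\big).\tag{1}$$
For any mechanism and any $\theta>0$,
$$P(A)-e^\epsilon P'(A)\le\mathbb E_P(\ell-\epsilon)_+\le\theta^{-1}\mathbb E_Pe^{\theta(\ell-\epsilon)}.\tag{2}$$
The CDP inequality holds whenever $|\ell|\le\epsilon$. It is preserved by mixtures, and it holds with $s\epsilon$ for datasets that differ in $s$ records (Bun and Steinke, 2016). If it holds in both directions with parameter at most 1, then Hölder's inequality, optimized over $\theta$, gives
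$$\Big|\sqrt{\log 1/P(A)}-\sqrt{\log 1/P'(A)}\Big|\le1/\sqrt2.\tag{3}$$

**Lemma 1.** Under either assumption and either definition, every private mechanism has regret at least $\operatorname{diam}\Lambda/(16m)$.

*Proof.* Take an allowed gain $g$ whose oscillation is arbitrarily close to $\operatorname{diam}\Lambda$. Compare the dataset with $b$ copies of $g$ to the one with $b$ copies of $-g$, padding both with zeros. The two regrets of any output sum to $(b/n)\operatorname{osc}g$. On one of the two datasets, the regret is at least half of this with probability at least $1/4$. This follows from (1), or from Pinsker's inequality in the CDP case. ∎

## 3 With the kernel assumption

Let $\zeta\sim\mathcal{GP}(0,k)$, and let $w=\mathbb E\max_\lambda\zeta(\lambda)$ be its Gaussian width.

> **Algorithm 1: Private optimization (kernel)**
> 1. Set $\tilde f=f_{\mathcal V}+(2/m)\zeta$.
> 2. Run any optimizer, with any acquisition function, on $\tilde f$. At each query, evaluate $f_{\mathcal V}$ once and draw $\zeta$ conditionally on its earlier values.
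> 3. Return all queries, their values under $\tilde f$, and the optimizer's answer $\tilde\lambda$.

### 3.1 Private release of the whole run

The upper bound is the mechanism of Hall, Rinaldo and Wasserman (2013). Our contribution in this section is its converse.

**Theorem 1.** Given Assumption 1, Algorithm 1 is $\epsilon$-CDP. Its expected regret on any dataset is at most $2w/m+\mathbb E[\max\tilde f-\tilde f(\tilde\lambda)]$.

*Proof.* The mean record has Euclidean sensitivity $2/n$. So $\tilde f$ is a Gaussian mechanism, and the run is a post-processing of it. For a maximizer $\lambda^*$ of $f_{\mathcal V}$,
$$f_{\mathcal V}(\lambda^*)-f_{\mathcal V}(\tilde\lambda)\le\max\tilde f-\tilde f(\tilde\lambda)+(2/m)\big(\max\zeta-\zeta(\lambda^*)\big).$$
Take expectations. ∎

### 3.2 Releasing one point is no cheaper

**Theorem 2.** Given Assumption 1, an $\epsilon$-CDP mechanism has regret at least $cw/m$ in each of the following cases:

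(a) it is black-box and $m\ge C\sqrt r$;

(b) it is arbitrary and $m\ge C|\Lambda|^2\log|\Lambda|$.

Part (a) also applies to any orthogonal projection of the features, since records may be confined to a subspace. Thus $r$ can be replaced by the rank of any projection that retains half of the width.

We give the mechanism a random linear objective. Privacy forces the posterior mean of that objective to have very light tails, and chaining then bounds the gain.

Let $\mathcal U$ be the set of unit vectors in the directions $\phi_\lambda-\phi_{\lambda'}\neq0$. Let $X\sim\mathcal N(0,I_r)$. For a randomized map from $\mathbb R^r$ to $\Lambda$, let $P_x$ be its output law on input $X+x$, and let $Y$ be its output on input $X$.

**Lemma 2.** There is a universal $\eta\in(0,1)$ with the following property. Suppose that, for every $A\subseteq\Lambda$ and $v\in\mathcal U$, the quantity $\sqrt{\log1/P_x(A)}$ changes by at most 2 when $x$ moves by $v/\eta$. Then
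$$\mathbb E\langle X,\phi_Y\rangle\le w/2+C\operatorname{diam}\Lambda .$$

*Proof.* Put $Z=\mathbb E[X\mid Y]$. Fix $v\in\mathcal U$ and $u=i/\eta$ for an integer $i\ge1$. Let $A$ be the set of outputs on which $\langle Z,v\rangle\ge u$, and suppose $P_0(A)=e^{-\beta}>0$. Jensen's inequality and a Gaussian change of measure give
$$e^{u^2}P_0(A)\le\mathbb E\big[e^{u\langle X,v\rangle}1_{Y\in A}\big]=e^{u^2/2}P_{uv}(A).$$
Applying the hypothesis $i$ times gives $P_{uv}(A)\le P_0(A)e^{4i\sqrt\beta}$. Hence $u^2/2\le4\eta u\sqrt\beta$. Rounding a general $u$ down to a multiple of $1/\eta$, we obtain
$$\Pr[\langle Z,v\rangle\ge u]\le e^{-u^2/(256\eta^2)}\qquad\text{for all }u\ge1/\eta.\tag{4}$$

The majorizing measure theorem (Talagrand, 1987; 2005) supplies maps $\pi_j:\Lambda\to\Lambda$ with at most $2^{2^j}$ values each, where $\pi_0$ is constant and $\pi_j$ is eventually the identity. Their links $\Delta_j(\lambda)=\phi_{\pi_{j+1}\lambda}-\phi_{\pi_j\lambda}$ satisfy
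$$\max_\lambda\sum_{j\ge0}2^{j/2}|\Delta_j(\lambda)|\le Cw .$$
Let $\Xi\ge0$ be the least number such that, for all $j$ and $\lambda$,
$$\langle Z,\Delta_j(\lambda)\rangle\le\Xi\,(1/\eta+\eta2^{j/2})\,|\Delta_j(\lambda)|.$$
By (4), $\Pr[\Xi>t]\le\sum_j2^{2^{j+2}}e^{-t^22^j/256}$ for $t\ge1$. So $\mathbb E\Xi\le C$, independently of $\eta$.

The number of indices with $\eta2^{j/2}<1/\eta$ depends only on $\eta$. Summing the links and using $\mathbb EZ=0$,
$$\mathbb E\langle X,\phi_Y\rangle=\mathbb E\langle Z,\phi_Y\rangle\le C\eta w+C_\eta\operatorname{diam}\Lambda .$$
Choose $\eta$ with $C\eta\le1/2$. ∎

*Proof (Theorem 2).* Put $s=\eta b/n$. In each case we build a dataset from $X$ so that Lemma 2 applies. The mean record will equal $sX$ on an event $E$.

(a) Let the mean record be the projection of $sX$ onto the ball of radius $1/2$, and let $E=\{|sX|\le1/2\}$. Moving $X$ by $v/\eta$ moves the mean from some $x$ to some $x'$ with $|x-x'|\le b/n$.

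These two means come from datasets that differ in $b$ records. Take $n-b$ copies of $nx/(n-b)$, together with $b$ copies of either $0$ or $n(x'-x)/b$. The mechanism is black-box, so (3) gives the hypothesis of Lemma 2.

(b) For each $v\in\mathcal U$, draw an independent integer $z_v$ with probability proportional to $e^{-|z_v|}$. Reserve $B=\lceil C\log|\Lambda|\rceil$ blocks of $b$ records for $v$. Fill the first $\min(|z_v|,B)$ of them with $\operatorname{sign}(z_v)v$ and the others with zero. Set each of the remaining $n'\ge n/2$ records to the projection onto the unit ball of
$$\frac b{n'}\Big(\eta X-\sum_vz_vv\Big).$$
Let $E$ be the event that neither the truncation nor the projection has any effect.

Moving $X$ by $v/\eta$ while increasing $z_v$ by one changes at most one block. Increasing $z_v$ by one changes probabilities by a factor of at most $e$, and hence changes $\sqrt{\log1/P(A)}$ by at most 1. Together with (3), this gives the hypothesis of Lemma 2.

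In both cases the condition on $m$ makes $\Pr[E^c]$ smaller than any prescribed constant. The variable $\max_\lambda\langle X,\phi_\lambda-\phi_Y\rangle$ is bounded by the oscillation of the process, whose $L^2$ norm is at most $Cw$ by Gaussian concentration. By Cauchy–Schwarz, $E^c$ contributes at most $w/4$ to its mean. The regret is therefore at least $s(w/4-C\operatorname{diam}\Lambda)$. Combine this with Lemma 1. ∎

## 4 Without the kernel assumption

We now assume only that gains are Lipschitz. Put $N_j=2^{2^j}$, and for $1\le q\le\infty$ define
$$\varphi(u)=\varphi_q(u)=\min\{u^{1/2},\;q^{1/3}u^{2/3}\},\qquad\varphi_\infty(u)=u^{1/2}.$$
This function is increasing, and $t^{1/2}\varphi(u)\le\varphi(tu)\le t\varphi(u)$ for $t\ge1$.

**Definition 3.** Partitions $\mathcal A_0=\{\Lambda\},\mathcal A_1,\dots,\mathcal A_J$ are *admissible* if each cell of $\mathcal A_j$ is a union of at most $N_j$ cells of $\mathcal A_{j+1}$. Let $A_j(\lambda)$ be the cell containing $\lambda$. Define $\Gamma_{q,J}(\Lambda)$ as the infimum of those $G>0$ for which some admissible sequence satisfies
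$$\sup_{\lambda\in\Lambda}\ \sum_{j=0}^J\varphi_q\!\Big(\frac{2^j\operatorname{diam}A_j(\lambda)}G\Big)\le1.\tag{5}$$

At the two extremes this is a truncated Talagrand functional,
$$\inf_{(\mathcal A_j)}\sup_\lambda\Big(\sum_{j\le J}\big(2^j\operatorname{diam}A_j(\lambda)\big)^p\Big)^{1/p},$$
with $p=1/2$ for $q=\infty$ and $p=2/3$ for $q=1$.

**Theorem 3.** Given Assumption 2, let $J=\lfloor\log_2 n\epsilon\rfloor$ and $q=\ln(\epsilon/\delta)$. The minimax regret $R$ over all $(\epsilon,\delta)$-DP mechanisms satisfies
$$c\,\frac{\Gamma_{q,J}(\Lambda)}{n\epsilon}\le R\le8\,\frac{\Gamma_{q,J}(\Lambda)}{n\epsilon}.$$
For $\epsilon$-CDP mechanisms with $\epsilon\le1/6$, the same bounds hold with $q=1$.

Section 4.1 proves the upper bound. Section 4.2 shows that a space with large $\Gamma$ contains a well-separated tree. Section 4.3 turns that tree into hard datasets.

### 4.1 Private near-maximum hyper-parameters

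> **Algorithm 2: Private optimization (Lipschitz)**
>
> **Input:** $G$ and an admissible sequence satisfying (5).
> 1. Set $A=\Lambda$.
> 2. For $j=0,\dots,J-1$, while $a=\operatorname{diam}A>0$:
>    - set $u_j=2^ja/G$ and $\epsilon_j=\epsilon u_j/(4\varphi(u_j))$;
>    - replace $A$ by a cell $A'\subseteq A$ of $\mathcal A_{j+1}$, drawn with probability proportional to $\exp\big(n\epsilon_j\sup_{A'}f_{\mathcal V}/(2a)\big)$.
> 3. Return a point of $A$ fixed in advance.

**Proposition 1.** Algorithm 2 has regret at most $8G/m$. It is $(\epsilon,\delta)$-DP when $q=\ln(\epsilon/\delta)$, and $\epsilon$-CDP when $q=1$.

*Proof.* For neighbors, $f_{\mathcal V}-f_{\mathcal V'}$ oscillates by at most $2a/n$ on $A$. The privacy loss of step $j$ is therefore at most $\epsilon_j$ in absolute value.

Call step $j$ *small* if $\varphi(u_j)=q^{1/3}u_j^{2/3}$. A small step has $\epsilon_j^2=\epsilon^2\varphi(u_j)/(16q)$. Any other step has $\epsilon_j=\epsilon\varphi(u_j)/4$. By (5), on every path the small steps have $\sum\epsilon_j^2\le\epsilon^2/(16q)$, and the other steps have total loss at most $\epsilon/4$.

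Multiplying the conditional CDP inequalities, the total loss $\ell_s$ of the small steps satisfies
$$\mathbb Ee^{\theta\ell_s}\le\exp\big((\theta+\theta^2)\epsilon^2/(32q)\big).$$
If $q=\infty$, no step is small and we have pure privacy. If $q=1$, every step is small because $u_j\le1$, and we have CDP. Otherwise take $\theta=2q/\epsilon$ in (2). Its right side is at most $\theta^{-1}e^{q/4-3q/2}\le\epsilon e^{-q}=\delta$.

A Gibbs choice among $N$ scores at inverse temperature $\beta$ loses at most $\ln N/\beta$ in expectation. So step $j$ lowers $\sup_Af_{\mathcal V}$ by at most $6G\varphi(u_j)/m$ in conditional expectation. These losses sum to at most $6G/m$. The last cell has diameter at most $2^{-J}G\le2G/m$. ∎

### 4.2 Separated trees

**Definition 4.** A *separated tree* is a finite rooted tree whose leaves are points of $\Lambda$. Each internal node has a *level* $j\in\{0,\dots,J\}$ and a *scale* $a>0$, subject to three conditions:

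- the node has at least $N_j$ children;
- leaves below different children are at distance at least $a$;
- along each downward path, levels strictly increase and scales at least halve.

An edge $e$ inherits the level $j_e$ and the scale $a_e$ of its upper endpoint. We identify a leaf $y$ with the set of edges on its path. With $u_e=2^{j_e}a_e/G$, the *$G$-weight* of the tree is
$$\min_y\sum_{e\in y}\varphi(u_e).$$

The next lemma adapts Talagrand's greedy partitioning scheme.

**Lemma 3.** If every separated tree has $G$-weight at most $W$, where $W\ge1$, then $\Gamma_{q,J}(\Lambda)\le(700W)^2G$.

*Proof.* We may assume $\Lambda$ is finite. An admissible sequence is a labeling of $\Lambda$ by finitely many labels, and a violation of (5) is witnessed on a finite subset, so the general case follows by compactness.

Let $F_j(A)\le W$ be the largest $G$-weight of a separated tree with leaves in $A$ and all levels at least $j$. It increases with $A$ and decreases with $j$. Suppose that nonempty sets $H_1,\dots,H_{N_j}\subseteq A$ have diameters at most $a/2$ and mutual distances at least $a$. Joining their trees under a new root gives
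$$F_j(A)\ge\varphi(2^ja/G)+\min_iF_{j+1}(H_i).\tag{6}$$

*Construction.* Each cell carries an upper bound $r$ on its diameter, starting with $r=\operatorname{diam}\Lambda$. Write $\mathbb B(x,r)$ for the closed ball. To split $A\in\mathcal A_j$, put $D_1=A$. While $D_i$ is nonempty and $i\le N_j$, choose $x_i\in D_i$ to maximize $F_{j+1}(H_i)$, where $H_i=D_i\cap\mathbb B(x_i,r/64)$.

- If $i<N_j$, make $D_i\cap\mathbb B(x_i,r/8)$ a cell with bound $r/4$, and remove it to obtain $D_{i+1}$. Entering this cell is a *shrink*.
- If $i=N_j$, make $D_i$ a cell with bound $r$. Entering this cell is a *stall*.

If a stall cell $D$ exists, the sets $H_i$ satisfy the conditions of (6) with $a=r/16$. By the greedy choice, every $\lambda\in D$ satisfies
$$F_{j+1}\big(D\cap\mathbb B(\lambda,r/64)\big)\le F_j(A)-\varphi\big(2^jr/(16G)\big).\tag{7}$$

*Summation.* Fix $\lambda$. Let $r_j$ be the bound of $A_j(\lambda)$, and put $\varphi_j=\varphi(2^jr_j/G)$. A shrink multiplies $\varphi_j$ by at most $2^{-1/2}$, and a stall multiplies it by at least $2^{1/2}$.

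Call $p$ a *peak* if the step into $p$ is a stall and either $p=J$ or the next step is a shrink. Summing geometric series gives
$$\sum_j\varphi_j\le7\Big(\varphi_0+\sum_{\text{peaks }p}\varphi_p\Big).$$
List the peaks as $p_1<p_2<\cdots$. Put $\Phi_i=F_{p_i-1}(A_{p_i-1}(\lambda))$, and put $\Phi_i=0$ beyond the last peak. At least three shrinks occur between $p_i$ and $p_{i+3}-1$. Hence (7) gives
$$\varphi_{p_i}/32\le\Phi_i-\Phi_{i+3}.$$
The peaks therefore contribute at most $96W$. A tree with two leaves shows that $\varphi_0\le W$. Thus $\sum_j\varphi_j\le700W$, and replacing $G$ by $(700W)^2G$ gives (5). ∎

From now on $q=\ln(\epsilon/\delta)\ge\ln10^5$, and we put $h=\lfloor\min(q,J)/4\rfloor$.

**Lemma 4.** Suppose that a separated tree has $G_0$-weight at least 2005 and that $\operatorname{diam}\Lambda\le2^{-84}G_0$. Put $G=2^{-40}G_0$. Then $J\ge80$, and there is a separated tree with the following properties, where $u_e=2^{j_e}a_e/G$.

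1. All levels lie in $[40,J-40]$, and a node of level $j$ has exactly $N_j$ children.
2. Every edge satisfies $u_e\le10^6$ and $2^{j_e}/\sqrt{u_e}\le2^{J-40}$.
3. Every leaf satisfies $1000\le\sum_{e\in y}\varphi(u_e)\le2000$.
4. Either all levels are at most $J-40-h$ (a *coarse* tree), or all exceed $J-40-h$ (a *fine* tree).

*Proof.* To *contract* a node, replace it by the subtree of one of its children. This removes only that node's term from each surviving path.

Contract all nodes of level below 80. Since $\varphi(u)\le\sqrt u$ and the diameter is small, each path loses weight less than 1. Some node remains, so $J\ge80$. Lower every level by 40, which leaves $u_e$ unchanged when $G$ replaces $G_0$.

Next contract all nodes with $u_e<2^{j_e-(J-40)}$. Each path loses less than $\sum_{i\ge0}2^{-i/2}<4$. The remaining edges satisfy the second inequality in property 2.

Each path now has weight at least 1000 in one of the two ranges in property 4. Color its leaf by such a range, and color each internal node by a majority of its children. Keep only nodes with the root's color. A node of level $j$ retains at least $N_{j+40}/2\ge N_j$ children, and we keep exactly $N_j$. Contract the nodes in the other range.

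Finally, replace each scale $a$ by $\min(a,10^6G2^{-j})$. Scales still halve. Since $\varphi(10^6)=1000$, each node has weight at most 1000 and each path has weight at least 1000. At the first node where a path accumulates weight 1000, replace each child's subtree by one of its leaves. ∎

### 4.3 Hard datasets

Fix a tree from Lemma 4 and an $(\epsilon,\delta)$-DP mechanism. A vector $\xi$ with one coordinate $\xi_e\in[-1,1]$ per edge defines a gain on the leaves,
$$g_\xi(y)=\frac18\sum_{e\in y}a_e\xi_e .$$
Two leaves that split at scale $a$ have gains within $a/2$ of each other, so $g_\xi$ is $\frac12$-Lipschitz on the leaves. Extend it to a 1-Lipschitz function on $\Lambda$ by
$$g_\xi(\lambda)=\max_y\,[g_\xi(y)-d(\lambda,y)].$$
If $y_0$ is a leaf nearest to $\lambda$, then $d(y,y_0)\le2d(\lambda,y)$ for every leaf $y$, and so $g_\xi(\lambda)\le g_\xi(y_0)$. Rounding the output to a nearest leaf therefore preserves privacy and cannot increase regret. We call the rounded output $Y$ and treat the vectors $\xi$ as records.

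The difficulty is to force all levels to draw on the same privacy budget. If different levels used different records, the mechanism could spend its full budget on each. In both constructions below, the random records take part in every level.

**Coarse trees.** We hide a small Gaussian objective behind many random signs and cancel those signs with the remaining records.

**Proposition 2.** If the tree is coarse, the regret is at least $cG/m$.

*Proof.* Define
$$t_e=\frac{\varphi(u_e)^2}{500\,u_e},\qquad s_e^2=\frac{2^{j_e}t_e}{u_e},\qquad\omega=\frac{\min(q,J)}{100}.$$
The definition of $\varphi$ gives $(500t_e)^2\le\min\{1,q\varphi(u_e)\}$ and $s_e^{-2}\le5\cdot10^8\,2^{-j_e}$. Hence every leaf satisfies
$$\sum_{e\in y}t_e^2\le\omega,\qquad\sum_{e\in y}s_e^{-2}\le1.\tag{8}$$

*The dataset.* Let $B=2^{J-2}$. Draw independent $X_e\sim\mathcal N(0,s_e^2)$ and independent uniform sign vectors $U^1,\dots,U^B$. Put $Q=X-\sum_iU^i$. Block $i$ of the dataset consists of $b$ copies of $U^i$. Each of the other $n-Bb\ge3n/4$ records equals $bQ/(n-Bb)$, clipped coordinatewise to $[-1,1]$.

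There are at most $2^{2^{j+1}}$ edges of level $j$. So with probability at least $0.9$, every edge has $|X_e|\le4s_e2^{j_e/2}$, which is at most $B$ by property 2. On this event nothing is clipped, and
$$f_{\mathcal V}(y)=\frac{bG}{8n}L(y),\qquad\text{where }L(y)=\sum_{e\in y}t_ez_e\text{ and }z_e=X_e/s_e^2.\tag{9}$$

*The optimum.* An edge of level $j$ has $X_e\ge s_e2^{j/2}/2$ with probability at least $e^{-2^j/4}\ge N_j^{-1/2}$. Descending greedily, we find a path of such edges with probability at least $1-\sum_{j\ge40}e^{-\sqrt{N_j}}\ge0.9$. On that path,
$$L(y)\ge\frac12\sum_{e\in y}\sqrt{t_eu_e}=\frac1{2\sqrt{500}}\sum_{e\in y}\varphi(u_e)\ge22.\tag{10}$$

It remains to show that $L(Y)<10$ with good probability. We construct a test statistic that privacy keeps small and that a large $L(Y)$ makes large.

*Privacy keeps the statistic small.* Condition on $Q$ and on all sign vectors except $U^i$. The coordinates of $U^i$ are then independent. Call their conditional laws $\pi_e^i$. The Gaussian density gives
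$$\frac1{\pi^i_e(U_e^i)}=1+\exp\big(2z_eU_e^i-2s_e^{-2}\big)\ge2\exp\big(z_eU_e^i-s_e^{-2}\big).$$
Define
$$\rho_y(U)=\prod_{e\in y}(1+t_eU_e),\qquad\Psi_i(y)=\prod_{e\in y}\frac{1+t_eU_e^i}{2\pi^i_e(U_e^i)} .$$
For each fixed $y$, the conditional mean of $\Psi_i(y)$ is 1. By (8),
$$\Psi_i(y)\ge\rho_y(U^i)\exp\Big(\sum_{e\in y}z_eU_e^i-1\Big).\tag{11}$$
If block $i$ is replaced by zeros, the output becomes conditionally independent of $U^i$. Applying (1), we get for every $H>0$
$$\mathbb E\min\{\Psi_i(Y),H\}\le e\,(1+He^{-q}).\tag{12}$$

*A good output makes the statistic large.* Now condition on $X$ and fix $y$. Let $\nu$ be the law with density $\rho_y$ relative to uniform signs. Under $\nu$, the signs on the path are independent with means $t_e\le1/500$, and each has kurtosis at most 3.

Thus $S=\sum_{e\in y}z_eU_e-L(y)$ is centered under $\nu$, with $\mathbb E_\nu S^4\le3(\mathbb E_\nu S^2)^2$. Hölder's inequality gives $(\mathbb E_\nu S_+)^2\ge\mathbb E_\nu S^2/12$, and Cauchy–Schwarz then gives $\nu(S\ge0)\ge1/12$. Also $\mathbb E_\nu\rho_y=\prod_{e\in y}(1+t_e^2)\le e^\omega$. By Markov's inequality, the set
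$$E_y=\{U:\ S\ge0,\ \rho_y(U)\le24e^\omega\}$$
has $\nu(E_y)\ge1/24$.

Given $X$, the variables $T_i(y)=\rho_y(U^i)1_{E_y}(U^i)$ are independent, lie in $[0,24e^\omega]$, and have mean at least $1/24$. Since $e^\omega\le e\,2^h$, the Chernoff bound gives
$$\Pr\Big[\frac1B\sum_iT_i(y)<\frac1{48}\Big]\le\exp\Big(-\frac B{4608\,e^\omega}\Big)\le\exp\big(-2^{J-h-16}\big).$$
A coarse tree has at most $2^{2^{J-h-39}}$ leaves. So the event $E$ that this average is at least $1/48$ for every leaf has probability at least $0.9$.

Take $H=24e^{\omega+9}$. If $L(Y)\ge10$, then (11) gives $\min\{\Psi_i(Y),H\}\ge e^9T_i(Y)$. Averaging (12) over $i$ yields
$$\Pr[L(Y)\ge10\text{ and }E]\le48e^{-8}+1152\,e^{1+\omega-q}<0.1 .$$
With probability at least $0.6$, then, (9) and (10) hold and $L(Y)<10$. On this event the regret is at least $12G/(16m)$. ∎

**Fine trees.** A fine tree has too many leaves for the union bound above. Its paths have at most $h$ edges, however, so we can afford blocks that are $h$ times larger.

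**Proposition 3.** If the tree is fine, the regret is at least $cG/m$.

*Proof.* We have $2\le h\le q/4$ and $\varphi(u)\le\sqrt u\le\varphi(u)+1/q$. So every leaf satisfies
$$1000\le\sum_{e\in y}\sqrt{u_e}\le2001.$$
Put
$$B=4\lfloor2^{J-2}/h\rfloor,\qquad\kappa_e=h\sqrt{u_e}+1,\qquad K_e=\lfloor2^{j_e}/(4\kappa_e)\rfloor .$$
Property 2 gives $K_e\le B/4$. Since $J\ge80$, we have $2^{j_e}\ge2^{J/4}\ge1000J+4\ge4\kappa_e$. Therefore $K_e\ge2^{j_e}/(8\kappa_e)$.

*The dataset.* Independently for each edge, draw $Z_e\in\{0,\dots,K_e\}$ with probability proportional to $e^{-\kappa_eZ_e}$. Then draw a uniformly random column $(U_e^i)_{i\le B}\in\{0,1\}^B$ with exactly $B/2+Z_e$ ones.

Block $i$ consists of $hb$ copies of the record with coordinates $U_e^i-1/2-K_e/B$. The blocks use at most $n$ records, and the rest are zero. Thus
$$f_{\mathcal V}(y)=\frac{hb}{8n}\sum_{e\in y}a_e(Z_e-K_e).$$

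*The optimum.* We have $\Pr[Z_e=K_e]\ge\frac12N_{j_e}^{-1/2}$. Greedy descent therefore finds a leaf of value zero with probability at least $0.9$. Note that $hu_e/\kappa_e\ge\sqrt{u_e}-1/h$. When such a leaf exists, the regret is at least
$$\frac G{128m}\Big(\sum_{e\in Y:\,Z_e=0}\sqrt{u_e}-1\Big).\tag{13}$$

*Privacy.* Let $I_e^i$ indicate that $U_e^i=1$ and $Z_e\ge1$. Condition on all blocks except $i$. These indicators are then independent across edges.

The indicator $I_e^i$ can equal 1 only if the other entries of column $e$ sum to $B/2+z-1$ for some $1\le z\le K_e$. In that case the conditional odds of $U_e^i=1$ are
$$e^{-\kappa_e}\,\frac{B/2+z}{B/2-z+1}\le3e^{-\kappa_e}.$$
Put $\Sigma_i(y)=\sum_{e\in y}\sqrt{u_e}\,I_e^i$. For fixed $y$, the conditional mean of $e^{h\Sigma_i(y)}$ is at most $(1+3/e)^h\le e^h$. So $\Sigma_i(y)\ge6$ has conditional probability at most $e^{-5h}$.

Replacing block $i$ by zeros and applying (1) gives
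$$\Pr[\Sigma_i(Y)\ge6]\le e^h\big(e^{-5h}+e^{-q}\big)\le10^{-3}.$$
Since $\Sigma_i\le2001$, it follows that $\mathbb E\Sigma_i(Y)\le9$. At least half of each column consists of ones, so averaging over $i$ gives
$$\mathbb E\sum_{e\in Y:\,Z_e\ge1}\sqrt{u_e}\le18 .$$
This sum is at most 500 with probability at least $0.9$. By (13), the regret is at least $499G/(128m)$ with probability at least $0.8$. ∎

*Proof (Theorem 3).* Proposition 1 gives the upper bounds.

Suppose that a separated tree has $G_0$-weight at least 2005. If $\operatorname{diam}\Lambda>2^{-84}G_0$, apply Lemma 1. Otherwise apply Lemma 4 and then Proposition 2 or 3. In either case,
$$R\ge cG_0/m.\tag{14}$$
By Lemma 3, such a tree exists for every $G_0<\Gamma_{q,J}/(700\cdot2005)^2$. This proves the lower bound for $(\epsilon,\delta)$-DP.

Finally, (2) with $\theta=3/\epsilon$ shows that $\epsilon$-CDP implies $(6\epsilon,\,6\epsilon\cdot10^{-5})$-DP. Since $\Gamma_{q,J}$ is nondecreasing in $q$ and $J$, the CDP lower bound follows. ∎

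## 5 Results for budgets and specific domains

**Evaluation budgets.** Let $r_T$ be the least radius at which $T$ points cover $\Lambda$.

**Corollary 1.** In the setting of Theorem 3, let $\Lambda$ be compact. The minimax regret $R_T$ of private black-box mechanisms that make at most $T$ evaluations satisfies
$$c\Big(r_{2T+1}+\frac{\Gamma_{q,J}}m\Big)\le R_T\le r_T+\frac{8\Gamma_{q,J}}m .$$

*Proof.* For the upper bound, run Algorithm 2 on an optimal $T$-point cover. Passing to a subset cannot increase $\Gamma$.

For the lower bound, put $r=r_{2T+1}$ and choose $2T+2$ points $x_i$ at mutual distance at least $r$. The gains $(r/2-d(\cdot,x_i))_+$ are positive on disjoint sets. On the zero objective, the queries and the output meet at most $T+1$ of these sets. If all records equal one of these gains, chosen uniformly, the expected regret is at least $r/4$. Combine this with Theorem 3. ∎

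**Domains.** Let $N(r)$ be the covering number of $\Lambda$. The table compares the optimal regret with the standard guarantee for the exponential mechanism on a net, which is $\min_r[r+\operatorname{diam}\Lambda\cdot\log N(r)/m]$. Entries are orders of magnitude for $m\ge2$.

| Domain | Exponential mechanism | Optimal regret |
|---|---|---|
| Unit ball of any norm on $\mathbb R^D$, $m\ge2D$ | $D\log(m/D)/m$ | $D/m$ |
| $\log N(r)\asymp r^{-p}$, $p<1$ | $m^{-1/(1+p)}$ | $1/m$ |
| $\log N(r)\asymp r^{-p}$, $p>1$ | $m^{-1/(1+p)}$ | $m^{-1/p}$ |
| $\Lambda_1$ below | $m^{-1/2}$ | $(\log m)^{3/2}\sqrt{\min(q,\log m)}\,/\,m$ |
| $\Lambda_2$ below | $m^{-1/2}$ | $1/m$ |

The first three rows follow from two observations. Refining by nearest points of optimal covers gives $\operatorname{diam}A_{j+1}\le2r_{N_j}$. Conversely, $|\mathcal A_j|\le N_j$ implies $\Gamma_{q,J}\ge2^jr_{N_j}$ for every $j\le J$.

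Let $\Lambda_1=\prod_{j\ge0}\{1,\dots,N_j\}$, where sequences that first differ at index $j$ are at distance $2^{-j}$. Its prefix partitions give the sum $(J+1)\varphi(1/G)$ in (5). Its prefix tree has the same weight, so (14) gives the matching lower bound.

Let $\Lambda_2\subset\Lambda_1$ consist of the sequences with at most one entry different from 1. Group them by the index $i$ of that entry. At each step after the first, detach the next two groups from the cell of the all-ones sequence. Split a detached group $i$ into points once $j\ge i$. Every sum in (5) is then bounded by geometric series, so $\Gamma_{q,J}\asymp1$.

Both spaces have $\log N(r)\asymp1/r$, so the growth of covering numbers does not determine the cost of privacy.

**The value of a kernel.** Take the squared exponential kernel with unit length scale on a fine grid in the Euclidean unit ball of $\mathbb R^D$. Its metric is comparable to the Euclidean one, so $w\asymp\sqrt D$ by Gaussian comparison. For large $n$, the optimal CDP regret is of order $\sqrt D/m$ under Assumption 1. Under Assumption 2 with the same metric, it is of order $D/m$.

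## 6 Related work

Private validation was studied by Chaudhuri and Vinterbo (2013). Liu and Talwar (2019) and Papernot and Steinke (2022) select among training runs that are already private, which is a different model. Sopa et al. (2025) give a private local form of Bayesian optimization.

Packing lower bounds for private mechanisms go back to Hardt and Talwar (2010). For selection among unrelated candidates under approximate privacy, Steinke and Ullman (2017) use the fingerprinting method of Bun, Ullman and Vadhan (2014). Ganesh et al. (2023) determine the nonconvex excess risk on a Euclidean ball up to logarithmic factors. These arguments work at one scale. Theorem 3 shows how the costs of all scales combine on an arbitrary space.

Our lower bounds borrow two devices from this literature. One is testing the output against a single record. The other is duplicating records to expose the dependence on $\epsilon$ and $\delta$ (Steinke and Ullman, 2016).

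Talwar, Thakurta and Zhang (2014) proved Gaussian width upper bounds for private convex optimization. Bassily, Smith and Thakurta (2014) proved lower bounds for the Euclidean ball. Gaussian noise is known to be nearly optimal for linear queries (Nikolov, Talwar and Zhang, 2013) and for unbiased mean estimation (Nikolov and Tang, 2024). Theorem 2 treats every finite feature set and asks the mechanism only for a maximizer. The random padding in its part (b) follows the reduction to oblivious mechanisms of Bhaskara et al. (2012).

Chaining has been used for private query release by Błasiok et al. (2019). Hierarchical exponential weights, which Algorithm 2 resembles, appear in online learning (Gaillard and Gerchinovitz, 2015).

## 7 Conclusion

Under a Lipschitz assumption, the regret of private global optimization is $\Gamma_{q,J}(\Lambda)/(n\epsilon)$ up to universal constants. Under a kernel assumption and concentrated privacy it is $w/(n\epsilon)$ for large $n$, and that price covers the release of the entire run.

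Three questions remain open. We have not characterized the kernel case under $(\epsilon,\delta)$-DP, or below the sample sizes in Theorem 2. We have not bounded the time needed to find optimal partitions, which is a data-independent computation. Finally, the constants in our lower bounds are very small, and we do not know the sharp ones.
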